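# On the Gardner formula for the perceptron: all orders in 1/N at small density

Claude

*Autonomous unpublished manuscript*

Cut the cube $\{-1,1\}^N$ by $M$ half-spaces through the origin, with independent uniform normals, and let $Z=Z_{N,M}$ count the vertices lying in all of them. Throughout, $\alpha$ is exactly $M/N$. For small $\alpha$, Gardner's formula, the subject of Bolthausen's lecture [B], says that $\log Z=Nf(\alpha)+o(N)$, where

$$f(\alpha)=\log 2-\frac{\alpha r}{2}(1-q)+E\log\cosh(\sqrt{\alpha r}\,z)+\alpha E\log\Phi\Big(\frac{\sqrt q\,z}{\sqrt{1-q}}\Big).$$

Here $z$ is a standard Gaussian, $\Phi$ is its distribution function, and $(q,r)$ solves (1) below with $s=0$. What is hidden in the $o(N)$?

**Theorem 1.** *There are $\alpha_0>0$ and smooth functions $f_1,f_2,\dots$ on $[0,\alpha_0]$ such that for every $K$, uniformly in $M\le\alpha_0N$,*

$$\mathbb E\log(1+Z)=Nf(\alpha)+f_1(\alpha)+\frac{f_2(\alpha)}{N}+\dots+\frac{f_K(\alpha)}{N^{K-1}}+O(N^{-K}).$$

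*The constant term is given by (3), and $f_1(\alpha)=\alpha/\pi^2+O(\alpha^2)$. Every cumulant of $\log(1+Z)$ has an expansion of the same form.*

**Remark:** $\alpha_0$ does not depend on $K$. We add $1$ because $Z$ may vanish, although only with exponentially small probability.

We prove more. Let $U:\mathbb R\to[0,1]$ be any Borel function with $EU(z)>0$. With i.i.d. standard Gaussians $J_{ik}$, put

$$Z:=\sum_\sigma\prod_{k=1}^MU\Big(N^{-1/2}\sum_{i=1}^NJ_{ik}\sigma_i\Big).$$

Half-spaces correspond to $U=\mathbf 1_{[0,\infty)}$. Let $\xi$ be another standard Gaussian, $v(y)=v_q(y):=EU(y+\sqrt{1-q}\,\xi)$, and $\psi:=v'/v$. For real $s$, define

$$\tilde Eg:=\frac{E\,(g\cosh^s)(\sqrt{\alpha r}\,z)}{E\cosh^s(\sqrt{\alpha r}\,z)},\qquad \hat Eg:=\frac{E\,(gv^s)(\sqrt q\,z)}{E\,v^s(\sqrt q\,z)}.$$

For small $\alpha$, and $s$ in the range considered below, the equations

$$q=\tilde E\operatorname{th}^2,\qquad r=\hat E\psi^2\tag{1}$$

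have exactly one solution with $q$ near $0$. With it, we form the triples

$$(A_2,A_1,A_0):=\big(1-q^2,\ q-q^2,\ \tilde E\operatorname{th}^4-q^2\big),$$

$$(B_2,B_1,B_0):=\big(\hat E(v''/v)^2-r^2,\ \hat E(\psi^2v''/v)-r^2,\ \hat E\psi^4-r^2\big).$$

For a triple $X$, set

$$X^{(0)}:=X_2+2(s-2)X_1+\tbinom{s-2}{2}X_0,\quad X^{(1)}:=X_2+(s-4)X_1-(s-3)X_0,\quad X^{(2)}:=X_2-2X_1+X_0,$$

and let $\lambda_k:=1-\alpha A^{(k)}B^{(k)}$.

**Theorem 2.** *There is an absolute constant $s_0>0$ with the following property. For every $U$ as above and every $s_1>0$, there are $\alpha_0>0$ and smooth functions $\Lambda_0,\Lambda_1,\dots$ on $[0,\alpha_0]\times[-s_0,s_1]$ such that for every $K$,*

$$\log\mathbb E(1+Z)^s=\sum_{i=0}^KN^{1-i}\Lambda_i(\alpha,s)+O(N^{-K}),\tag{2}$$

*uniformly in $M\le\alpha_0N$ and $s\in[-s_0,s_1]$. The expansion may be differentiated any number of times in $s$. Its first two coefficients are*

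$$\Lambda_0=s\log2-\frac{\alpha rs}{2}(1-q+sq)+\log E\cosh^s(\sqrt{\alpha r}\,z)+\alpha\log E\,v^s(\sqrt q\,z),$$

$$\Lambda_1=-\frac12\Big[\log\lambda_0+(s-1)\log\lambda_1+\frac{s(s-3)}2\log\lambda_2\Big].$$

Theorem 1 follows by differentiating at $s=0$. As $X^{(0)}-X^{(1)}=s\big(X_1+\frac{s-3}2X_0\big)$, one gets, with everything evaluated at $s=0$,

$$f_1=\frac34\log\lambda_2-\frac12\log\lambda_1+\frac{\alpha}{2\lambda_1}\Big[\big(A_1-\tfrac32A_0\big)B^{(1)}+A^{(1)}\big(B_1-\tfrac32B_0\big)\Big].\tag{3}$$

**Remark:** $\lambda_2=1-\alpha\,\tilde E\cosh^{-4}\,\hat E(\psi')^2$. At $s=0$, this is the de Almeida–Thouless quantity which governs the TAP iteration in [B].

**Earlier work.** The formula for $f$ is due to Gardner–Derrida and Krauth–Mézard [GD, KM]. Talagrand [T] proved it at small density, for half-spaces and for $U$ bounded away from zero. Bolthausen, Nakajima, Sun and Xu [BNSX] carried out the programme of [B] for $U$ satisfying a variance bound. Theorem 2 needs no such bound.

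At leading order, much is now known beyond small density. The half-space capacity is determined by the work of Ding–Sun, Huang and Shmalo [DS, H, Sh], and the preprint [O] gives a variational formula at all densities when $\log U$ is bounded.

For even $U$, the limit law of $\log Z$ in the second moment regime was found by Abbe–Li–Sly and Du–Gong–Huang–Li [ALS, DGHL]. There $q=0$, and the free energy is the annealed one. For the high temperature SK model, higher order expansions of the overlap appear in [BMRT, Be]. For half-spaces, we know of no earlier proof even of the constant term, nor of the exponential rate of the negative moments.

**The method.** We use Talagrand's two cavity steps, one in $M$ and one in $N$. As in Guerra's interpolation [G], constraints are traded for Gaussian fields in a way which keeps $q$ fixed. There are two obstacles:

- Adding a constraint multiplies $Z$ by a factor $V$, and negative moments of $V$ are needed. For half-spaces and intervals, lower tail bounds are in [T, NS]. Lemma 1 treats arbitrary Borel sets.
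- Only finitely many negative moments stay bounded, whereas each order of the expansion brings two more powers of $1/V$. Lemma 5(b) removes the need for them once the overlap is concentrated.

**Conventions.** Fix $\rho:=10^{-5}$, $s_0:=\rho/20$ and an integer $L\ge2$, and put $\eta:=N^{-L}$. Constants $C_*,c_*>0$ depend only on $U$ and $s_1$, and so does every restriction imposed on $\alpha_0$. Constants $C,c>0$, and those in $O(\cdot)$, may also depend on $L$ and on other fixed integers. We may assume that $N$ is large.

**The fixed point equations.** Choose a bounded Borel set $D$ of positive measure on which $U$ is bounded away from $0$. For $q\le\rho$, this gives $v(y)\ge c_*e^{-2y^2}$. The ratio $v^{(k)}/v$ is the mean of a polynomial of degree $k$ in $\xi$, under a law whose density with respect to the Gaussian is at most $1/v$. Hence

$$|v^{(k)}(y)|\le C(1+|y|)^kv(y).\tag{4}$$

For a finitely supported multi-index $j=(j_1,j_2,\dots)$, put

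$$p_j:=E\Big(v^s\prod_a\frac{v^{(j_a)}}{v}\Big)(\sqrt q\,z).$$

Since $\partial_qv=-v''/2$ and $\partial_qEg(\sqrt qz)=\frac12Eg''(\sqrt qz)$, the $p_j$ are smooth in $(q,s)$, also at $q=0$. Likewise $\tilde E\operatorname{th}^2$ and $\tilde E\operatorname{th}^4$ are smooth in $(\alpha r,s)$, and they vanish at $\alpha r=0$. For small $\alpha$, (1) is therefore the fixed point equation of a contraction of $[0,\rho]$. Its solution is smooth in $(\alpha,s)$, with $q\le C_*\alpha$ and $r\le C_*$.

**A lower tail bound for one constraint.** The next proof combines Föllmer's drift with a measure-valued martingale of the kind used in Eldan's stochastic localization [E]. We write $H$ for relative entropy.

**Lemma 1.** *Let $\mu$ be a probability measure on finitely many unit vectors $x\in\mathbb R^d$, and let $y>0$, $0<\delta\le1/2$. Assume that $\int(e\cdot x)^2d\mu'\le\delta$ for all unit vectors $e$ and all $\mu'$ with $H(\mu'|\mu)\le y$. Then, for a standard Gaussian $J\in\mathbb R^d$ and any Borel set $D$ of positive measure,*

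$$\mathbb P\big(\mu\{x:J\cdot x\in D\}<e^{-y}\big)\le\exp\Big(-\frac{y+6\log P(z\in D)}{16\delta}\Big).$$

*Proof.* Let $\mathcal A\subset\mathbb R^d$ be the set of these $J$, and assume it has probability $e^{-T}>0$. Let $X$ be Brownian motion conditioned on $X_1\in\mathcal A$. By Föllmer's formula (see [L]), $dX_t=dW_t+u_tdt$, where $W$ is a Brownian motion, $u_t$ is a smooth function of $(t,X_t)$ for $t<1$, and $\mathbb E\int_0^1|u_t|^2dt=2T$. Similarly, one-dimensional Brownian motion conditioned to end in $D$ has a drift $\chi(t,\cdot)$, smooth for $t<1$, whose expected square integral is $-2\log P(z\in D)$.

Put $\chi_t(x):=\chi(t,X_t\cdot x)$. Define probability measures $\mu_t$, with averages $\langle\cdot\rangle_t$, by $\mu_0=\mu$ and

$$d\mu_t(x)=\mu_t(x)\big(b_t(x)x-\langle b_tx\rangle_t\big)\cdot dW_t,$$

$$b_t(x):=\chi_t(x)-w_t\cdot x,\qquad w_t:=\big(I-\langle xx^T\rangle_t\big)^{-1}\big(u_t-\langle\chi_tx\rangle_t\big).$$

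We stop at $\tau:=1\wedge\inf\{t:H(\mu_t|\mu)=y\}$. Before $\tau$ we have $\|\langle xx^T\rangle_t\|\le\delta$, so the coefficients are smooth in $\mu_t$, and locally bounded for $t<1$. The solution thus exists on $[0,\tau)$, and as a bounded martingale it has a limit $\mu_\tau$.

The definition of $w_t$ gives $\langle b_tx\rangle_t=u_t-w_t$. Fix $x$ and tilt the law of $X$ by $\mu_\tau(x)/\mu(x)$. By Girsanov's theorem, $X_t\cdot x$ then has, up to time $\tau$, the drift

$$u_t\cdot x+b_t(x)-(u_t-w_t)\cdot x=\chi(t,X_t\cdot x).$$

By pathwise uniqueness, it agrees until $\tau$ with a Brownian motion conditioned to end in $D$. Averaging over $x\sim\mu$ has two consequences. First,

$$\mathbb E\int_0^\tau\langle\chi_t^2\rangle_tdt\le-2\log P(z\in D).$$

Second, on $\{\tau=1\}$ the measure $\mu_1$ is carried by $\{x:X_1\cdot x\in D\}$, a set of $\mu$-measure less than $e^{-y}$. So $H(\mu_\tau|\mu)\ge y$ almost surely.

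By Itô's formula, the drift of $H(\mu_t|\mu)$ is at most $\frac12\langle b_t^2\rangle_t\le\langle\chi_t^2\rangle_t+\delta|w_t|^2$. Moreover $|w_t|^2\le8|u_t|^2+8\delta\langle\chi_t^2\rangle_t$. Therefore

$$y\le\mathbb E\int_0^\tau\big(3\langle\chi_t^2\rangle_t+8\delta|u_t|^2\big)dt\le-6\log P(z\in D)+16\delta T.\qquad\square$$

**Smoothing and a priori bounds.** Put

$$U_\eta(x):=\eta+(1-\eta)EU(\sqrt{1-\eta}\,x+\sqrt\eta\,\xi).$$

Then $\eta\le U_\eta\le1$, and each derivative of $U_\eta$ is bounded by a power of $N$. Let $v^\eta$ and $p_j^\eta$ be formed with $U_\eta$, keeping the same $q$. With $q'=(1-\eta)q$, one has $v^\eta(y)=\eta+(1-\eta)v_{q'}(\sqrt{1-\eta}\,y)$. By (4), the lower bound on $v$, and smoothness in $q$,

$$p_j^\eta=p_j+O(\eta),\tag{5}$$

with a constant independent of $L$.

For $\theta,t\in[0,1]$, let $t_i=\theta$ for $i<N$, $t_N=\theta t$, and $\bar t=N^{-1}\sum_it_i$. A *constraint of type $(\theta,t)$* is the field

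$$S(\sigma,\xi):=N^{-1/2}\sum_{i=1}^N\sqrt{t_i}\,J_i\sigma_i+\sqrt{(1-\bar t)q}\,J_0+\sqrt{(1-\bar t)(1-q)}\,\xi.$$

The standard Gaussians $J_0,\dots,J_N$ are disorder. The variable $\xi$ is averaged together with $\sigma$: a bracket $\langle\cdot\rangle$ averages over independent replicas $(\sigma^a,\xi^a)$, and $S^a:=S(\sigma^a,\xi^a)$. The original constraints have type $(1,1)$.

For a pair $\gamma=\{a,b\}$ of distinct replicas, put

$$\varepsilon_\gamma:=\sigma_N^a\sigma_N^b-q,\qquad Q^t_\gamma:=\frac1N\sum_{i<N}(\sigma_i^a\sigma_i^b-q)+\frac tN\varepsilon_\gamma,\qquad Q_\gamma:=Q_\gamma^1.$$

Given the spins, the $S^a$ are standard Gaussians with covariances $q+\theta Q^t_\gamma$.

Call a probability measure $\mu$ on the cube *spread* if $\mu(\sigma)\le e^{2\rho N}2^{-N}$ for all $\sigma$. By Hoeffding's inequality, $|\sigma^1\cdot\sigma^2|\le4\sqrt\rho N$ then holds outside a set of $\mu^{\otimes2}$-measure $2e^{-4\rho N}$. Consequently

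$$\mu^{\otimes2}\big(|q+\theta Q^t_{12}|>1/50\big)\le2e^{-4\rho N}.\tag{6}$$

**Lemma 2.** *Let $\mu$ be spread, let $S$ be of any type, and let $V$ be $\langle U(S)\rangle$ or $\langle U_\eta(S)\rangle$. Then $\mathbb E(V+e^{-\rho N})^{-14}\le C_*$.*

*Proof.* Consider the unit vectors

$$x(\sigma):=\Big(\big(\sqrt{(1-(1-t_i)q)/N}\,\sigma_i\big)_{i\le N},\ \sqrt{(1-\bar t)q}\Big).$$

For a unit vector $e$ we have $(e\cdot x)^2\le2(e'\cdot\sigma)^2/N+2q$ with some $|e'|\le1$. The uniform average of $\exp((e'\cdot\sigma)^2/4)$ is at most $\sqrt2$. If $H(\mu'|\mu)\le\rho N$, the entropy of $\mu'$ relative to the uniform measure is at most $3\rho N$. The entropy inequality then gives $\int(e\cdot x)^2d\mu'\le30\rho$.

Let $V':=\langle U(J'\cdot x)\rangle$ with $J'$ standard Gaussian. Lemma 1 gives $\mathbb P(V'<c_*e^{-y})\le C_*e^{-15y}$ for $y\le\rho N$, which proves the claim for $V'$.

Replacing the $\xi$-term of $S$ by $N^{-1/2}\sum_i\sqrt{(1-t_i)(1-q)}\,J_i''\sigma_i$, with new Gaussians $J''_i$, exhibits $\langle U(S)\rangle$ as a conditional expectation of $V'$. Splitting $J'$ once more, with weights $\sqrt{1-\eta}$ and $\sqrt\eta$, shows that $2\langle U_\eta(S)\rangle$ dominates such a conditional expectation. Jensen's inequality finishes the proof. $\square$

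By a *system* we mean a partition function

$$Y=2^{-N}\sum_\sigma e^{h\cdot\sigma}\prod_{k=1}^mE_\xi U_k(S_k(\sigma,\xi)),\qquad m\le M.$$

Here $U_k\in\{U,U_\eta\}$, the $S_k$ have arbitrary types, the $h_i$ are centered Gaussians of variance at most $\alpha r$, and all the disorder is independent. Put

$$\omega(y):=(y+2^{-N})^s,\qquad\mathcal G(Y):=\{\|h\|_1\le\rho N,\ Y\ge e^{-\rho N}\}.$$

On $\mathcal G(Y)$, the Gibbs measure is spread.

**Lemma 3.** *For small $\alpha_0$, every system satisfies*

$$\mathbb P(\mathcal G(Y)^c)\le e^{-\rho N/2},\qquad\mathbb E\omega(Y)^2\le e^{\rho N/10},\qquad\mathbb E\omega(Y)\ge e^{-\rho N/10}.$$

*Proof.* Let $0<x\le\rho$ and condition on $h$ with $\|h\|_1\le xN$. Let $Y_k$ contain the first $k$ constraints, so that $Y_0\ge1$ and $V_k:=Y_k/Y_{k-1}\le1$. Stop when $Y_k<e^{-xN}$ for the first time.

By Lemma 2, the stopped product of the $(V_k\vee e^{-\rho N})^{-1}$ has mean at most $C_*^M$. If $Y<e^{-xN}$, this product is at least $e^{xN}$. As $\mathbb Ee^{\|h\|_1}\le e^{C_*\sqrt\alpha N}$, Markov's inequality gives

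$$\mathbb P\big(\|h\|_1>xN\text{ or }Y<e^{-xN}\big)\le2e^{(C_*\sqrt\alpha-x)N}.$$

The first claim follows with $x=\rho$. Since $Y\le e^{\|h\|_1}$, the third follows with $x=\rho/(20+20s_1)$. For the second, use $\omega\le2^{s_0N}$ if $s<0$, and $\omega(Y)\le(2e^{\|h\|_1})^{s_1}$ otherwise. $\square$

By Cauchy–Schwarz, an event of probability $O(e^{-\rho N/2})$ contributes only $O(e^{-\rho N/5})$ to $\mathbb E\omega(Y)$. This is exponentially small compared with $\mathbb E\omega(Y')$, for any system $Y'$. We will discard such events, also when polynomially bounded factors are present.

**Lemma 4.** *Replacing $U$ by $U_\eta$ changes $\log\mathbb E(1+Z)^s$ by $O(N\eta)$.*

*Proof.* Note that $(1+Z)^s=2^{sN}\omega(2^{-N}Z)$. We replace one constraint at a time. Let $Y^-$ be the system without this constraint, and work on $\mathcal G(Y^-)$. With its Gibbs measure, put $V=\langle U(S)\rangle$ and $V_\eta=\langle U_\eta(S)\rangle$.

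The Gaussian smoothing multiplies the $k$-th normalized Hermite coefficient $\hat U_k$ by $(1-\eta)^{k/2}$. By (6),

$$\mathbb E_J(V-V_\eta)^2\le2\eta^2+2\Big\langle\sum_k\hat U_k^2\big(1-(1-\eta)^{k/2}\big)^2\Big(\frac{\sigma^1\cdot\sigma^2}N\Big)^k\Big\rangle\le C\eta^2.$$

By Lemma 2, we may discard $\{V<e^{-\rho N}\}$. On the remaining event,

$$|\omega(Y^-V)-\omega(Y^-V_\eta)|\le C(Y^-)^s|V-V_\eta|(V^{-2}+V_\eta^{-2}),$$

and the $\mathbb E_J$-integral of this over that event is at most $C\eta(Y^-)^s$. Lemma 2 also gives $\mathbb E_J\omega(Y^-V_\eta)\ge c(Y^-)^s$. Each replacement therefore costs a factor $1+O(\eta)$. $\square$

**Sums over $s$ replicas.** Let $(y_\gamma)$ be an array indexed by pairs of positive integers, and invariant under the permutations which fix $[n]=\{1,\dots,n\}$ pointwise. Define

$$\sum_\gamma^{(s)}y_\gamma:=\sum_{\gamma\subset[n]}y_\gamma+(s-n)\sum_{a\le n}y_{\{a,n+1\}}+\binom{s-n}2y_{\{n+1,n+2\}}.$$

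For a fixed array, this is a polynomial in $s$. For large integers $s$, it is the ordinary sum over the pairs in $[s]$. So it does not depend on $n$, and polynomial identities for ordinary sums carry over to real $s$.

Identify a triple $X$ with the matrix $X_{\gamma\gamma'}=X_{|\gamma\cap\gamma'|}$, and form products and traces with $\sum^{(s)}$. For large integers $s$, these matrices form a commutative algebra of dimension three. Their eigenvalues are $X^{(0)},X^{(1)},X^{(2)}$, with multiplicities $1$, $s-1$, $s(s-3)/2$ (see [AT]).

Hence, for every real $s$, we have a commutative algebra acting on arrays, the maps $X\mapsto X^{(k)}$ are multiplicative, and

$$\operatorname{Tr}X=X^{(0)}+(s-1)X^{(1)}+\tfrac{s(s-3)}2X^{(2)}.\tag{7}$$

For small $\alpha_0$ and $0\le\beta\le\alpha_0$, the Neumann series defines $\Gamma:=(I-\beta AB)^{-1}A$ in this algebra. It is smooth in $(\alpha,\beta,s)$.

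**Expanding one constraint.** Fix $t$ and a probability measure $\mu$ on the cube. Let $S$ have type $(\theta,t)$, and put $V:=\langle U_\eta(S)\rangle$. For $F=F(\sigma^1,\dots,\sigma^n)$ and $j$ supported in $[n]$, define

$$[F;j]_\theta:=\mathbb E_J\Big[V^{s-n}\Big\langle F\prod_{a\le n}U_\eta^{(j_a)}(S^a)\Big\rangle\Big].$$

Increasing $n$ does not change this. As $V\ge\eta$, the integrand is always bounded by $N^C\langle|F|\rangle$. Write $j+\gamma$ for $j$ with both coordinates in $\gamma$ raised by one. Then

$$[F;j]_0=p_j^\eta\langle F\rangle,\qquad\frac d{d\theta}[F;j]_\theta=\sum_\gamma^{(s)}[FQ_\gamma^t;j+\gamma]_\theta.\tag{8}$$

The second identity is Gaussian integration by parts. Terms with both derivatives on the same factor $U_\eta$ cancel, because $S$ has constant variance. The three parts of $\sum^{(s)}$ come from putting none, one or both of the derivatives on $V^{s-n}$.

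**Lemma 5.** *Let $\|F\|_\infty\le1$.*

*(a) If $\mu$ is spread, $n\le6$ and $\sum_aj_a\le4$, then $|[F;j]_\theta|\le C_*\langle|F|\rangle+e^{-\rho N}$. If moreover $n=2$ and $F\ge0$, then $[F;0]_1\ge c_*\langle F\rangle-e^{-\rho N}$.*

*(b) For all $n,j,k$ there is $\kappa$ such that $\mu^{\otimes2}(|Q_{12}|>N^{-1/3})\le N^{-\kappa}$ implies*

$$\big|[FQ^t_{\gamma_1}\cdots Q^t_{\gamma_k};j]_\theta\big|\le CN^{1-k/3}\qquad\text{for }\gamma_1,\dots,\gamma_k\subset[n].$$

*Proof.* Write $T:=\langle F\prod_aU_\eta^{(j_a)}(S^a)\rangle$, and express $T^2$ with $2n$ replicas.

(a) By Lemma 2 and Cauchy–Schwarz, $|[F;j]_\theta|\le C_*\|T\|_2$. Suppose all correlations among the $2n\le12$ variables $S^a$ are at most $1/50$ in absolute value. Then their covariance matrix is at least $I/2$. Moving the derivatives onto the Gaussian density bounds the expected product by $C_*$. By (6), the other tuples contribute at most $N^Ce^{-4\rho N}$ to $\mathbb ET^2$. This proves the upper bound.

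For a pair with correlation at most $1/50$ in absolute value, $\mathbb EU_\eta(S^1)U_\eta(S^2)\ge c_*$. By Lemma 2, half of this remains on an event where $V$ exceeds a small constant. Together with (6), this gives the lower bound.

(b) It suffices to treat $k=0$. Indeed, where all $|Q_{\gamma_i}|\le N^{-1/3}$, the product is $O(N^{-k/3})$, and the rest contributes $O(N^{C-\kappa})$. Let $N^{C_1}$ bound the integrand, so that events of probability $O(N^{-C_1})$ may be ignored.

We first extract a common Gaussian component. Write the disorder part of $S$ as $J\cdot x(\sigma)$, and let $\bar x=\langle x\rangle$. Then $|\bar x|^2=q+O(N^{-1/3})$. Also $\bar x\cdot x(\sigma)=q+O(N^{-1/3})$ outside a set of measure $O(N^{1-\kappa})$. If $q\ge N^{-1/6}$, put $z=J\cdot\bar x/|\bar x|$. Otherwise let $z$ be an independent standard Gaussian.

In either case, for any fixed number of replicas, and for tuples outside a set of measure $O(N^{1-\kappa})$,

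$$\operatorname{Cov}(z,S^a)=\sqrt q+O(N^{-1/12}),\qquad\operatorname{Cov}(S^a,S^b)=q+O(N^{-1/12})\quad(a\ne b).$$

We may assume $z^2\le2C_1\log N$. Given $z$, the vector $(S^a-\sqrt qz)_a$ then has density $ge^\Delta$. Here $g$ is a product of centered Gaussian densities of variance $1-q$, and $\Delta$ is a quadratic polynomial with coefficients $O(N^{-1/12}\log N)$.

Outside the box where all coordinates lie in $[-\log N,\log N]$, the integrals below are smaller than every power of $N$. Put $w:=v^\eta(\sqrt qz)\ge\eta$. For fixed $\ell$ and large $\kappa$, we claim

$$\mathbb E(T^2\mid z)\le(\log N)^Cw^{2n},\qquad\mathbb E\big((V-w)^{2\ell}\mid z\big)\le C\big(N^{-1/12}\log^3N\big)^\ell w^{2\ell}.$$

For the first bound, move the derivatives onto $ge^\Delta$. In the box, the result is at most $(\log N)^Cg$ in absolute value.

For the second, integrate $\prod_{a\le2\ell}(U_\eta(S^a)-w)$ and expand $e^\Delta$. If $i<\ell$, every monomial of $\Delta^i$ misses one of the $2\ell$ variables, and so contributes zero. In the box, the remainder is at most $C|\Delta|^\ell$, while $|U_\eta-w|$ has mean at most $2w$ under $g$. In both bounds, the exceptional tuples are absorbed by taking $\kappa$ large, as $w\ge N^{-L}$.

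For large $\ell$, the second bound lets us ignore $\{V<w/2\}$. Elsewhere $V^{s-n}\le(2/w)^{n+1}$, and the first bound gives $|[F;j]_\theta|\le C+(\log N)^CEw^{-1}\le CN$. $\square$

**Decoupling one spin.** Fix $0\le m\le M$ and put $\beta:=m/N$. Let $Y_{m,t}$ be the system with $m$ constraints of type $(1,t)$, all with $U_\eta$, and with

$$\operatorname{Var}h_i=(\alpha-\beta)r\quad(i<N),\qquad\operatorname{Var}h_N=(\alpha-t\beta)r.$$

With its Gibbs average, define

$$\Omega_m:=\mathbb E\omega(Y_{m,1}),\qquad\nu_t(F):=\frac{c_t}{\Omega_m}\mathbb E\big[\omega(Y_{m,t})\langle F\rangle\big],\qquad c_t:=e^{-(1-t)\beta r\left(\frac s2+q\binom s2\right)}.$$

From now on $m\ge1$. Let $Y^-$ be $Y_{m,t}$ without its last constraint, and define $\nu_t^-$ by putting $Y^-$ in place of $Y_{m,t}$, with the same prefactor. In $\nu_t^-([F;j]_\theta)$, the quantity $[F;j]_\theta$ replaces $\langle F\rangle$ and is formed with the Gibbs measure of $Y^-$.

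For bounded $F$, let $\doteq$ denote equality up to $O(e^{-cN})$. We have

$$\nu_t(F)\doteq\nu_t^-([F;0]_1),\tag{9}$$

$$\frac d{dt}\nu_t(F)\doteq\beta\sum_\gamma^{(s)}\nu_t^-\big([F\varepsilon_\gamma;\gamma]_1-r[F\varepsilon_\gamma;0]_1\big).\tag{10}$$

To see this, restrict to $\mathcal G(Y^-)$ by Lemma 3. There $\omega(Y^-V)=\omega(Y^-)V^s(1+O(e^{-N/2}))$, which gives (9).

For (10), integrate by parts. The factors $y\omega'(y)/\omega(y)$ and $y^2\omega''(y)/\omega(y)$ are bounded, and on $\mathcal G(Y^-)$ they equal $s$ and $s(s-1)$ up to $O(e^{-N/2})$. In each of the $m$ constraints, the covariances move with velocity $\varepsilon_\gamma/N$. As in (8), this gives the first term. The field $h_N$ contributes

$$-\beta r\Big(\frac s2\nu_t(F)+\sum_\gamma^{(s)}\nu_t\big(F(\varepsilon_\gamma+q)\big)\Big),$$

and the derivative of $c_t$ cancels all of this except the terms with $\varepsilon_\gamma$.

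At $t=0$, we have $Y_{m,0}=Y'\cosh h_N$, where the system $Y'$ is independent of $h_N$. The same argument shows that if $F$ does not depend on the last spins, then

$$\nu_0(F\,\sigma_N^{a_1}\cdots\sigma_N^{a_k})\doteq\nu_0(F)\,\tilde E\operatorname{th}^k\qquad(a_1,\dots,a_k\text{ distinct}).\tag{11}$$

In particular, $\nu_0(F\varepsilon_\gamma)\doteq0$ and $\nu_0(F\varepsilon_\gamma\varepsilon_{\gamma'})\doteq A_{\gamma\gamma'}\nu_0(F)$.

**Lemma 6.** *For small $\alpha_0$, and for all $k\ge0$ and $t$, one has $\nu_t(Q_{12}^{2k})+\nu_t^-(Q_{12}^{2k})\le CN^{-k}$.*

*Proof.* We omit exponentially small errors. Let $F\ge0$ depend on two replicas. By (9), (10) and Lemma 5(a), $\nu_t^-(F)\le C_*\nu_t(F)$ and $|\frac d{dt}\nu_t(F)|\le C_*\nu_t(F)$. Gronwall's lemma gives

$$\nu_t(F)+\nu_t^-(F)\le C_*\nu_1(F).\tag{12}$$

As $\nu_1(1)=1$, it remains to bound $x:=\nu_1(Q_{12}^{2k})$ for $k\ge1$. By symmetry between the sites, $x=\nu_1(F)$, now with $F=\varepsilon_{12}Q_{12}^{2k-1}$.

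In (10), move $\theta$ from $1$ to $0$ by (8). This involves at most six replicas and four derivatives. At $\theta=0$, the two terms cancel up to the error in (5), because $p_\gamma=rp_0$. Lemma 5(a), Young's inequality and (12) yield

$$\Big|\frac d{dt}\nu_t(F)\Big|\le C_*\alpha\max_{\gamma\subset[6]}\nu_t^-\Big(|Q_{12}|^{2k-1}\big(|Q_\gamma|+N^{-1}\big)\Big)\le C_*\alpha(x+N^{-2k}).$$

The last constant depends neither on $k$ nor on $L$. Choose $\alpha_0$ with $C_*\alpha_0\le1/4$.

By (11), $\nu_0(F)$ vanishes when $Q_{12}$ is replaced by $Q^0_{12}$. Hence

$$|\nu_0(F)|\le CN^{-1}\nu_0\big((|Q_{12}|+N^{-1})^{2k-2}\big)\le x/4+CN^{-k}.$$

Altogether, $x\le x/2+CN^{-k}$. $\square$

**The overlap moments to all orders.** A *monomial of weight $k$* is an expression

$$G=N^{-i}\varphi\,Q^0_{\gamma_1}\cdots Q^0_{\gamma_d},\qquad2i+d=k,$$

where $i\ge0$ is an integer and $\varphi$ is a possibly empty product of last spins. By Lemma 6, $\nu_t(G)$ and $\nu_t^-(G)$ are $O(N^{-k/2})$. They are thus $O(\eta)$ when $k\ge2L$.

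A *combination* is a finite linear combination, the same for all $N$, with coefficients smooth in $(\alpha,\beta,s)$ and polynomial in $t$. We write $\mathcal R_k$ for any quantity which, up to $O(\eta)$, is a combination of numbers $\nu_0(G)$ with $G$ of weight at least $k$. By (11), we may take $\varphi=1$ in these.

**Lemma 7.** *(a) If $G$ has weight $k$, then $p_0\nu_1^-(G)=\nu_0(G)+\mathcal R_{k+1}$.*

*(b) $\nu_0(Q_\gamma^0Q_{\gamma'}^0)=N^{-1}\Gamma_{\gamma\gamma'}+\mathcal R_3$.*

*(c) For fixed $t$, every $\mathcal R_k$ equals $\sum_{k/2\le i<L}g_i(\alpha,\beta,s)N^{-i}+O(\eta)$, with integer $i$ and smooth $g_i$.*

*Proof.* Apply Taylor's formula in $\theta$, using (8), and bound the remainder of order $3L+3$ by Lemma 5(b). By Lemma 6 and Markov's inequality, the hypothesis of Lemma 5(b) fails only on an event whose $\nu_t^-$-weight is smaller than every power of $N$. With (5), we obtain

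$$\nu_t^-([G;j]_1)=\sum_{l<3L+3}\frac1{l!}\sum_{\gamma_1}^{(s)}\cdots\sum_{\gamma_l}^{(s)}p_{j+\gamma_1+\dots+\gamma_l}\,\nu_t^-\big(GQ^t_{\gamma_1}\cdots Q^t_{\gamma_l}\big)+O(\eta).\tag{13}$$

Recall that $Q^t=Q^0+t\varepsilon/N$. All identities in the rest of this proof hold up to $O(\eta)$.

By (9) and (13), $\nu_t(G)-p_0\nu_t^-(G)$ is a combination of terms $\nu_t^-(G')$ of higher weight. This relation is triangular, so the difference is also a combination of terms $\nu_t(G')$ of higher weight.

Now insert (13) in (10). The terms with $l=0$ cancel, and $p_{\gamma+\gamma'}-rp_{\gamma'}=p_0B_{\gamma\gamma'}$. Thus $\frac d{dt}\nu_t(G)$ equals

$$\beta\sum_{\gamma'}^{(s)}\sum_{\gamma''}^{(s)}B_{\gamma'\gamma''}\,\nu_t\big(G\varepsilon_{\gamma'}Q^0_{\gamma''}\big)$$

plus a combination of terms $\nu_t(G')$ of weight at least $k+2$. Integrating in $t$, downward induction from weight $2L$ gives $\nu_t(G)=\nu_0(G)+\mathcal R_{k+1}$. This proves (a). Substituting back gives

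$$\nu_1(G)=\nu_0(G)+\beta\sum_{\gamma'}^{(s)}\sum_{\gamma''}^{(s)}B_{\gamma'\gamma''}\,\nu_0\big(G\varepsilon_{\gamma'}Q^0_{\gamma''}\big)+\mathcal R_{k+2}.\tag{14}$$

Let $P(Q)$ be a product of $d-1\ge0$ entries of $Q$, and put $y_\gamma:=\nu_0(Q^0_\gamma P(Q^0))$. By symmetry between the sites,

$$\nu_1\big(Q_\gamma P(Q)\big)=\nu_1\big(\varepsilon_\gamma P(Q^0+\varepsilon/N)\big).$$

The left side is $y_\gamma+\mathcal R_{d+1}$. On the right, expand in $\varepsilon/N$. Terms of second or higher order have weight at least $d+1$. Applying (14) and (11) to the others gives

$$y_\gamma=\beta(ABy)_\gamma+\frac1N\sum_{\gamma'}A_{\gamma\gamma'}\,\nu_0\big(\partial_{\gamma'}P(Q^0)\big)+\mathcal R_{d+1},$$

where the sum is an ordinary finite sum. These arrays are invariant under the permutations fixing the replicas in $P$, so we may apply $(I-\beta AB)^{-1}$:

$$y_\gamma=\frac1N\sum_{\gamma'}\Gamma_{\gamma\gamma'}\,\nu_0\big(\partial_{\gamma'}P(Q^0)\big)+\mathcal R_{d+1}.\tag{15}$$

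This replaces a monomial with $d\ge1$ factors $Q^0$ by monomials of higher weight, or of the same weight with $d-2$ factors. After finitely many steps, only $O(\eta)$ and terms $N^{-i}\nu_0(1)$ remain. So (c) holds with an extra factor $\nu_0(1)$.

Apply this to $1=\nu_1(1)=\nu_0(1)+\mathcal R_1$ and solve for $\nu_0(1)$. It has an expansion of the same kind with leading term $1$, which proves (c). Finally, (b) is (15) with $d=2$. $\square$

**Trading constraints for fields: proof of Theorem 2.** Take $t=1$. Multiplying the Gibbs weights of $Y^-$ by $e^{\sqrt rS}$, with $S$ of type $(1,1)$, adds $r/N$ to the variance of each $h_i$. The result has the law of $Y_{m-1,1}$.

Let a star indicate that $U_\eta$ is replaced by $x\mapsto e^{\sqrt rx}$. Then

$$p_j^*=r^{\frac12\sum_aj_a}p_0^*,\qquad\log p_0^*=\frac{rs}2(1-q+sq).$$

By Jensen's inequality, $V^*=\langle e^{\sqrt rS}\rangle$ has bounded moments of every real order. So (8) remains valid, $|[F;j]^*_\theta|\le C\langle|F|\rangle$, and Lemma 6 gives the starred version of (13). Restricting to $\mathcal G(Y^-)\cap\mathcal G(Y^-V^*)$ by Lemma 3 and Cauchy–Schwarz, we also get

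$$\Omega_{m-1}/\Omega_m\doteq\nu_1^-([1;0]_1^*),\qquad\text{while by (9)}\qquad1\doteq\nu_1^-([1;0]_1).$$

Multiply the first relation by $p_0/p_0^*$ and subtract the second. In (13), the terms with $l=0$ and $l=1$ cancel. By Lemma 7(a) and (b),

$$\frac{p_0}{p_0^*}\frac{\Omega_{m-1}}{\Omega_m}-1=-\frac{p_0}2\sum_\gamma^{(s)}\sum_{\gamma'}^{(s)}B_{\gamma\gamma'}\,\nu_1^-(Q_\gamma Q_{\gamma'})+\mathcal R_3=-\frac{\operatorname{Tr}(B\Gamma)}{2N}+\mathcal R_3.$$

By Lemma 7(c), there are smooth $g_i$ such that, with $\beta=m/N$,

$$\log\frac{\Omega_m}{\Omega_{m-1}}=\log\frac{p_0}{p_0^*}+\frac1{2N}\operatorname{Tr}\big(AB(I-\beta AB)^{-1}\big)+\sum_{i=2}^{L-1}\frac{g_i(\alpha,\beta,s)}{N^i}+O(\eta).$$

Sum over $m=1,\dots,M$ by the Euler–Maclaurin formula. At the two ends,

$$\log\Omega_0=N\log E\cosh^s(\sqrt{\alpha r}\,z)+O(2^{-N}),\qquad\log\mathbb E(1+Z)^s=sN\log2+\log\Omega_M+O(N\eta),$$

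the latter by Lemma 4. This proves (2) for $K=L-1$, with the stated $\Lambda_0$ and with

$$\Lambda_1=\frac12\int_0^\alpha\operatorname{Tr}\big(AB(I-\beta AB)^{-1}\big)\,d\beta.\tag{16}$$

As $A$ and $B$ do not depend on $\beta$, (7) turns this into the stated formula. The $\Lambda_i$ do not depend on $L$: for rational $\alpha$ they are determined by (2), and they are continuous.

It remains to differentiate. Let $e_N(s)=O(N^{-K'})$ be the error in (2) at order $K'$. The derivatives of $\log\mathbb E(1+Z)^s$ are cumulants, under a tilted law, of a variable with values in $[0,2N]$. So $e_N^{(2k)}=O(N^{2k})$ for $k\ge1$. The Landau–Kolmogorov inequality on an interval gives

$$\|e_N^{(k)}\|_\infty\le C\big(\|e_N\|_\infty+\|e_N\|_\infty^{1/2}\|e_N^{(2k)}\|_\infty^{1/2}\big)=O(N^{k-K'/2}).$$

Since $K'$ is arbitrary, Theorem 2 follows. $\square$

**Proof of Theorem 1.** The $k$-th cumulant is the $k$-th derivative of (2) at $s=0$, and $\partial_s\Lambda_0(\alpha,0)=f(\alpha)$. For half-spaces at $\alpha=0$, we have $A=I$, $r=2/\pi$ and $v''(0)=0$. So $B_2=-4/\pi^2$ and $\operatorname{Tr}(AB)=\binom s2B_2$. By (16), $\Lambda_1=-\alpha s(s-1)/\pi^2+O(\alpha^2)$, and by smoothness $f_1=\alpha/\pi^2+O(\alpha^2)$. $\square$

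## Remarks

**a)** Put $r_0:=(EzU(z)/EU(z))^2$. Inserting $q=\alpha r_0+O(\alpha^2)$ gives

$$\Lambda_0=s\big(\log2+\alpha\log EU(z)\big)+\tfrac14\alpha^2r_0^2s(s-1)+O(\alpha^3).$$

Let $r_0>0$, and let $M/N$ converge to a small $\alpha>0$. Then $\Lambda_0$ is strictly convex in $s$. The cumulant expansions give a central limit theorem for $\log(1+Z)$ on the scale $\sqrt N$. For half-spaces, the limiting variance is $2\alpha^2/\pi^2+O(\alpha^3)$.

**b)** In the same setting, the Gärtner–Ellis theorem gives both tails near the typical value. If $-s_0<s<0$ and $x=\partial_s\Lambda_0(\alpha,s)$, then $N^{-1}\log\mathbb P(Z\le e^{Nx})\to\Lambda_0(\alpha,s)-sx$. For $0<s<s_1$, the same holds for $\mathbb P(Z\ge e^{Nx})$.

**c)** If $r_0=0$, then $q=r=0$ and $\Lambda_1=-\frac14s(s-1)\log(1-\alpha B_2)$. At small density, this recovers the lognormal limit of [DGHL] for bounded $U$, without requiring $U$ to be even or piecewise continuous.

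**d)** In [B] it is suggested that Curie–Weiss terms govern the finite size corrections. For integers $s\ge2$, $\mathbb EZ^s$ is a Curie–Weiss partition function in the overlaps, and $e^{\Lambda_1}=\det(I-\alpha AB)^{-1/2}$ is its Gaussian prefactor. At small density, Theorem 2 justifies the continuation of this prefactor to real $s$, across $s=0$. We have not matched it with the particular terms coming from the TAP iteration.

**e)** The main limitation is that $\alpha$ has to be small, above all in Lemmas 3 and 6. Nothing is proved here about the corrections near the capacity. The series is asymptotic, and we make no claim about its convergence.
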